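# Liveness for Generalized Timed Automata beyond the Safe Fragment

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized timed automata (GTA) extend timed automata with future clocks, which guess the time remaining until a deadline. Akshay, Gastin, Govind and Srivathsan translated MITL into GTA and proved that liveness is decidable for *safe* GTA. In a safe GTA, future clocks that are compared with one another may be released only when they have expired or are undefined.

We determine how far this restriction can be relaxed. We record the diagonal guards between future clocks that may be released early as a weighted graph, and call a GTA *balanced* if every cycle of this graph has weight zero. Balanced GTA include the safe ones, and they allow arbitrary order comparisons and copying between future clocks. We work over infinite non-Zeno words, with history clocks initialized to $0$ or $\infty$ as in the safe fragment. We prove that a balanced GTA with $h$ history clocks and $f$ future clocks has an equivalent timed automaton with $h+2f$ clocks and exponentially many locations. This number of clocks is optimal in the worst case. Liveness for balanced GTA is PSPACE-complete.

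Conversely, fix any weighted graph with a cycle of non-zero weight. Then liveness is undecidable for the class of GTA, with arbitrarily many clocks, whose guards follow that graph.

## 1 Introduction

Automata-based model checking translates a formula into an automaton and then asks whether its product with the system has an accepting infinite run. For Metric Interval Temporal Logic (MITL) [5], the classical target is the timed automaton [4], and this liveness question is answered using regions or zones. The translation of the logic continues to be refined [12, 17]. We study the other half of the method: for which automata can liveness be decided?

Generalized timed automata (GTA) [2] have two kinds of clocks. *History clocks* are the usual ones. A *future clock* is released to a guessed non-positive value and then grows, without being allowed to pass $0$. Reachability for GTA is undecidable, because diagonal guards between future clocks can implement counters [2]. The *safe* fragment avoids this by requiring every clock in such a guard to be $0$ or $-\infty$ when it is released.

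Akshay, Gastin, Govind and Srivathsan [3] translated MITL into safe GTA and proved that liveness is decidable for this fragment. Their theorem says that a cycle of the zone graph, up to simulation equivalence, can be iterated forever if each future clock is released on it or can be $-\infty$. The tool TEMPORA [1] implements an improved algorithm, again for safe GTA.

Safety excludes some natural behaviour. Consider a scheduler that guesses a deadline for each job, tests $x\le y$ to compare two deadlines, and may cancel a job before its deadline. It is not safe. Neither is a program that overwrites a running future clock with a copy of another. For such automata the criterion of [3] is no longer sound, as Example 3 will show.

We call a future clock *free* if it may be released early. A GTA is *balanced* if the constants in the guards between free clocks add up to zero around every cycle (Definition 2). Our results concern infinite non-Zeno words, with history clocks initialized as in the safe fragment. They are the following.

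- **Balanced GTA translate into timed automata.** With $h$ history clocks and $f$ future clocks, the equivalent timed automaton has $h+2f$ clocks and exponentially many locations (Theorem 8). Fewer clocks do not suffice in general (Proposition 11). Such translations were known for event-clock automata [6] and for their extension with diagonal constraints [10]. There, each prediction refers to an actual event of the word. We borrow the idea of keeping only the tightest bounds on a prediction, but our deadlines need not be events and may depend on one another through infinite chains.

- **Liveness for balanced GTA is PSPACE-complete** (Theorem 9). This extends the decidability theorem of [3] to a strictly larger class and gives the exact complexity. To our knowledge, both the translation and the complexity bound are new even for safe GTA. MITL model checking of balanced GTA follows, in exponential space (Corollary 10).

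- **Balance is the exact boundary.** Describe the permitted guards between free clocks by a fixed weighted graph, and allow any number of clocks. Liveness is PSPACE-complete if all cycles of the graph have weight zero, and undecidable otherwise (Theorem 13). The counter encoding of [2] uses equalities such as $z=y-1$. We show that one inequality with any non-zero constant is enough, by simulating counter machines with errors [14, 19, 21].

GTA have no finite time-abstract bisimulation [3, 15], so we do not look for an abstraction of their valuations. We instead treat the guessed values as unknowns and eliminate them. The main difficulty is that an infinite system of constraints can be unsatisfiable although all its finite parts are satisfiable. Infinite descending chains cause a similar problem in size-change termination [18] and in constraint LTL [13]. We identify the obstruction in our setting and detect it with a breakpoint construction in the style of Miyano and Hayashi [20].

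**Organization of the paper.** Section 2 recalls GTA and defines the balanced fragment. Section 3 gives the translation and solves liveness. Section 4 proves the dichotomy.

## 2 Preliminaries

**GTA syntax.** Let $X=X_H\uplus X_F$ be a finite set of history and future clocks. A *program* is a finite sequence of instructions of three kinds:

- a *guard* $x-y\triangleleft c$, with $x,y\in X\cup\{0\}$, ${\triangleleft}\in\{<,\le\}$ and $c\in\mathbb Z\cup\{-\infty,+\infty\}$;
- a *change* $[x]$, with $x\in X$;
- a *renaming* $[\sigma]$, where $\sigma$ is a permutation of $X$ that preserves $X_H$ and $X_F$.

Conjunctions of guards and changes of several clocks abbreviate sequences of instructions. A guard is *diagonal* if $x,y\ne0$.

A GTA $\mathcal A$ has a finite set $Q$ of states, a set $Q_f\subseteq Q$ of Büchi states, finitely many transitions $(q,a,\mathsf{prog},q')$, and finitely many initial conditions $(q_0,g_0)$, where $g_0$ is a conjunction of guards. **Throughout, every initial condition sets each history clock to $0$ or to $+\infty$.** This is also part of the definition of safe GTA.

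**GTA semantics.** A valuation $v$ maps history clocks to $[0,+\infty]$, future clocks to $[-\infty,0]$, and $0$ to $0$. A delay increases all clocks by the same amount, and is allowed only if the future clocks remain at most $0$. The change $[x]$ *resets* a history clock to $0$, and *releases* a future clock to an arbitrary value in $[-\infty,0]$. A renaming replaces $v$ by $v\circ\sigma$. A guard tests $v(x)-v(y)\triangleleft c$.

We follow the conventions of [2] for infinite values. The relevant consequence is this: if one of $v(x),v(y),c$ is infinite, the truth of the guard depends only on which of $v(x),v(y)$ are finite. Non-diagonal guards can test whether a clock is finite. The guard $x=y$ holds only if both clocks are finite and equal.

**Liveness problem.** A timed word is a sequence $(a_1,\tau_1)(a_2,\tau_2)\cdots$ with $0=\tau_0\le\tau_1\le\tau_2\le\cdots$. It is *non-Zeno* if $\tau_i\to\infty$. A run starts at time $0$ in a configuration satisfying an initial condition. For each $i\ge1$, it delays until $\tau_i$ and executes a transition labelled $a_i$. The language $\mathcal L(\mathcal A)$ consists of the non-Zeno words that have a run visiting $Q_f$ infinitely often. *Liveness* asks whether $\mathcal L(\mathcal A)\neq\emptyset$. Constants are written in binary.

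A *timed automaton* has only history clocks, all initially $0$, and each transition tests a conjunction of guards and then resets some clocks. We allow diagonal guards, but no silent transitions.

**Safe and balanced GTA.** An *orbit* is a class of the least equivalence relation on $X_F$ that relates $x$ to $\sigma(x)$ for every renaming $\sigma$ of $\mathcal A$. Without renamings, orbits are single clocks.

**Definition 1.** An orbit is *anchored* if, whenever a program releases one of its clocks, that program has already checked that the value being discarded is $0$ or $-\infty$. Other orbits are *free*. A future clock is anchored or free according to its orbit.

In a safe GTA [2, 3], every clock that a program compares with another future clock is anchored.

**Definition 2.** The *offset graph* of $\mathcal A$ has the free orbits as vertices. Each guard $x-y\triangleleft c$ in a program, with $x,y$ distinct free clocks and $c\in\mathbb Z$, contributes an edge from the orbit of $x$ to the orbit of $y$, labelled $(\triangleleft,c)$. The graph, and $\mathcal A$, are *balanced* if the constants along every directed cycle, including every loop, sum to $0$.

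Guards involving a history clock or an anchored clock are unrestricted. So are diagonal guards in initial conditions. The offset graph of a safe GTA has no edges, so safe GTA are balanced. A GTA that compares free clocks only by $<$, $\le$ and $=$ is balanced. So is one whose only guard between free clocks is $x-y=5$, with $x$ and $y$ in different orbits. Balance can be checked in polynomial time by searching for positive and negative cycles.

**Difference constraints.** We view a constraint $v-u\triangleleft c$ on real unknowns as an edge $u\to v$ of *weight* $(\triangleleft,c)$. A vertex $0$ stands for the number $0$. The *sum* of a walk is the constraint obtained by adding its edges, and it is strict if some edge is strict. Weights are ordered by their constants, with $(<,c)$ lighter than $(\le,c)$. We use two standard consequences of Fourier–Motzkin elimination (see, e.g., [8]).

- **(D1)** A finite system is satisfiable iff no simple cycle is lighter than $(\le,0)$. Hence, in a satisfiable system, cutting a cycle out of a walk never weakens its sum.
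- **(D2)** In a satisfiable finite system, the possible values of $u$ are exactly those that respect the upper bounds given by simple paths from $0$ to $u$ and the lower bounds given by simple paths from $u$ to $0$.

## 3 Liveness for balanced GTA

We first show why a new acceptance criterion is needed.

**Example 3.** Take a history clock $z$, future clocks $x,y$, and one accepting state. The initial condition is $z=0\wedge x=y$, and the only transition has the program
$$z=1;\ [z];\ [y];\ x=y;\ [x];\ x=y.$$
This GTA is balanced. The zone $\{z\ge0,\ -\infty<x=y\le0\}$ is its own successor, and both future clocks are released on this loop. Yet there is no infinite run. The program only copies one value back and forth, and this value grows by $1$ at each iteration.

For the rest of this section, fix a balanced GTA $\mathcal A$ with $h$ history clocks and $f$ future clocks, where $n=h+f\ge1$. Let $M\ge1$ bound the absolute values of its finite constants, and put
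$$K=(f^2+1)M.$$

**Overview of our solution.** Once a timed word and a sequence of transitions are fixed, a run is a solution of an infinite system of difference constraints. We show that this system is satisfiable exactly when all its finite prefixes are satisfiable and a graph condition, called progress, holds. A timed automaton can check the prefixes by eliminating unknowns as it goes, because balance keeps the resulting constants bounded. Progress can be checked by a Büchi condition.

**Runs as systems of constraints.** A *skeleton* $\pi$ consists of an initial condition, an infinite path of transitions from its state, and a choice of "finite" or "infinite" for every initial value and every release. These choices decide all guards that involve an infinite value or an infinite constant. Guards with $x=y$ are also decided. We consider only skeletons in which all decided guards are true.

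Fix timestamps $\tau$. *Step $0$* creates the initial values and tests the initial condition. *Step $i\ge1$* advances time to $\tau_i$ and executes the $i$-th program.

If a clock has the finite value $v(x)$ at time $t$, its *date* is $t-v(x)$. Dates do not change during delays. The date of a finite history clock is a timestamp, and the date of $0$ is the current timestamp. Each time a future clock receives a finite value, initially or by a release, we introduce an unknown for its date, called a *deadline*.

A deadline is *live* while some clock holds it. It *dies* when that clock is released. Renamings keep a deadline within one orbit, so it is either anchored or free.

The system $S(\pi,\tau)$ has the following constraints, listed in the order in which they arise.

- Each executed guard $x-y\triangleleft c$ that is not already decided gives $\mathrm{date}(y)-\mathrm{date}(x)\triangleleft c$.
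- Each deadline $d$ that is live at the start of step $i$, or is created during it, gives $\tau_i-d\le0$.

By construction, runs with skeleton $\pi$ and timestamps $\tau$ correspond to solutions of $S(\pi,\tau)$. Each step contributes finitely many constraints. A constraint mentions only deadlines that are live when it arises.

If an anchored deadline dies in step $i$, the constraints collected so far force it to equal $\tau_i$. From that moment on, we replace it by $\tau_i$. For a finite prefix $\rho$ of the sequence of operations, let $S_\rho$ be the system collected so far, with these replacements.

We regard these systems as graphs whose vertices are deadlines and timestamps. All edge constants are then integers in $[-M,M]$. A *free path* is a path, possibly of length zero, whose vertices are all free deadlines.

The next lemma is the only place where we use balance.

**Lemma 4.** If the internal vertices of a walk are pairwise distinct free deadlines, then the constant of its sum lies in $[-K,K]$.

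*Proof.* The first and last edges contribute at most $2M$ in absolute value, and a walk with one edge contributes at most $M$. What remains is a simple free path. At most $f-1$ of its edges come from the initial condition, since those edges join the at most $f$ initial deadlines. They cut the path into at most $f$ stretches.

Each stretch projects to a walk in the offset graph. Removing cycles from that walk does not change its total constant and leaves at most $f-1$ edges. The absolute value of the whole sum is therefore at most
$$2M+(f-1)M+f(f-1)M=K.\qquad\square$$

**From finite prefixes to infinite runs.** Call $\pi$ *progressive* if every deadline dies and every free deadline reaches only finitely many deadlines by free paths. This condition does not depend on $\tau$. In Example 3 every deadline dies, but each one reaches all the others.

**Lemma 5.** Let $\tau$ be non-Zeno. Then $S(\pi,\tau)$ is satisfiable iff every $S_\rho$ is satisfiable and $\pi$ is progressive.

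*Proof.* Suppose there is a solution. It satisfies every $S_\rho$. A deadline that never dies would be at least $\tau_i$ for all large $i$, which is impossible.

If $u$ reaches $v$ by a free path, it does so by a simple one, and Lemma 4 gives $v\le u+K$. If $v$ was created in step $i$, then $\tau_i\le v\le u+K$. Only finitely many steps satisfy this inequality, so $\pi$ is progressive.

Conversely, suppose both conditions hold. Replace each anchored deadline by the timestamp of its death. We obtain a system $S$ on the free deadlines, all of whose finite subsets are satisfiable. Discard the constraints between timestamps, which are therefore true. Merge the timestamps into the vertex $0$, moving their values into the weights.

Enumerate the free deadlines. We assign them values one at a time, keeping all finite subsets satisfiable. Let $S'$ be $S$ together with the finitely many equations chosen so far, and let $u$ be the next deadline.

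Each deadline dies, so it has finitely many incident edges in $S'$. Together with progress, this shows:

> $(*)$ From any deadline there are only finitely many simple paths that avoid $0$, except possibly at their last vertex.

In particular, there are finitely many simple paths from $u$ to $0$. There is at least one, because $u$ is bounded below by its creation time. Let $\ell$ be the greatest lower bound on $u$ given by these paths.

We claim that only finitely many simple paths from $0$ to $u$ give an upper bound of at most $\ell+1$. By Lemma 4, the first edge $0\to v$ of such a path has constant at most $\ell+1+K$. If this edge arose in step $i$, its constant is at least $\tau_i$. Indeed, $v\ge\tau_i$ also belongs to $S$, and the two constraints are jointly satisfiable. Since $\tau_i\to\infty$ and there are finitely many equations, there are finitely many choices for the first edge. The claim now follows from $(*)$.

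Let $T_0$ be the finite set of edges on all these lower-bound and upper-bound paths. For finite $T$ with $T_0\subseteq T\subseteq S'$, let $J(T)$ be the set of values of $u$ in solutions of $T$. By (D2),
$$J(T)\cap(-\infty,\ell+1)=J(T_0)\cap(-\infty,\ell+1).$$
The right-hand side is non-empty, since $J(T_0)$ is a non-empty interval with infimum $\ell$. Give $u$ any value in it. All finite subsets of the enlarged system remain satisfiable.

Every constraint of $S$ involves at most two deadlines, so the resulting assignment satisfies $S$. $\square$

**Summarizing a prefix.** We now test the systems $S_\rho$ with bounded memory. A *summary* has the following *slots*, each holding at most one constraint:

- one slot for each ordered pair $(u,v)$ of distinct live deadlines, for a constraint $v-u\triangleleft c$;
- an upper slot for each live deadline $d$, for a constraint $d-\tau_j\triangleleft c$;
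- a lower slot for each live deadline $d$, for a constraint $\tau_j-d\triangleleft c$.

To *insert* a constraint is to put it in its slot if the slot is empty or the new constraint is strictly tighter than the old one. For upper and lower slots, this comparison uses the actual values of the timestamps.

Starting from the empty summary, we process the operations as follows.

1. *A new constraint arises.* If it relates two timestamps, abort if it is false. Otherwise insert it, and abort if the summary is unsatisfiable.
2. *An anchored deadline $d$ dies in step $i$.* Remove the constraints on $d$ and replace $d$ by $\tau_i$ in them. Insert those that still mention a deadline.
3. *A free deadline $d$ dies.* For each pair of stored edges $u\to d\to v$, insert their sum, unless $u=v$ or both are timestamps. Then remove the constraints on $d$.

A *link* of a slot is a non-empty walk in $S_\rho$ whose ends fit that slot and whose internal vertices are dead free deadlines.

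**Lemma 6.** The procedure aborts during $\rho$ iff $S_\rho$ is unsatisfiable. If it does not abort, then after $\rho$:

- (a) the solutions of the summary are the restrictions of the solutions of $S_\rho$ to the live deadlines;
- (b) a slot is occupied iff it has a link, and it then holds the sum of a tightest link;
- (c) all stored constants lie in $[-K,K]$.

*Proof.* We proceed by induction on $\rho$.

A new constraint mentions only live deadlines, so adding it commutes with restriction to them. This proves (a) and the claim about aborting for rule 1. Rule 2 substitutes the only possible value of $d$. Rule 3 is Fourier–Motzkin elimination of $d$. In both cases, the omitted constraints contain no unknown, and they are true because the summary was satisfiable. Deaths do not affect the satisfiability of $S_\rho$. This proves (a) and the claim about aborting in all cases.

For (b), a new edge has no dead endpoint, so the only possible new link is that edge itself. Under rule 2, links starting or ending at $d$ become links starting or ending at $\tau_i$, and the rule merges the corresponding slots.

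Under rule 3, the new links are those with $d$ as an internal vertex. By (D1), we can cut out cycles at $d$ without weakening such a link. It then consists of an old link into $d$ followed by an old link out of $d$. The sum of the two corresponding stored constraints is at least as tight, and is itself the sum of a link. This proves (b).

For (c), take a link whose sum is a stored constraint and cut out its cycles. The new link has the same ends and is at least as tight. By (b), it is exactly as tight, so it has the same constant. Lemma 4 applies to it. $\square$

**Detecting progress.** Along with the summary, we maintain a set $R$ of *marked* live deadlines, initially empty.

- After rule 1, repeatedly mark $v$ whenever the summary has an edge $u\to v$ between free deadlines and $u$ is marked.
- When a deadline dies, remove it from $R$.
- If $R$ is empty at the end of a step, declare a *breakpoint* and mark all live deadlines.

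In particular, step $0$ ends with a breakpoint.

**Lemma 7.** Suppose the procedure never aborts. Then there are infinitely many breakpoints iff $\pi$ is progressive.

*Proof.* Consider a breakpoint, and let $P$ be the set of deadlines live at that moment. Let $Z_\rho$ consist of $P$ and all deadlines reachable from $P$ by free paths of $S_\rho$. We claim that, until the next breakpoint, $R$ is the set of live members of $Z_\rho$.

This holds at the breakpoint, and it is preserved when deadlines are created or die. Suppose a new edge is added. By Lemma 6(b), stored edges between free deadlines represent free paths, so every newly marked deadline is in $Z_\rho$.

Conversely, take a simple free path from $P$ to a live deadline. Its first live vertex is reached without using the new edge, so that vertex was already marked. The rest of the path splits into links between distinct live free deadlines. Their slots are occupied by Lemma 6(b), so the last vertex gets marked. This proves the claim.

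If $\pi$ is progressive, the union of the sets $Z_\rho$ is finite and all its members eventually die. Hence every breakpoint is followed by another one.

Now suppose there are infinitely many breakpoints. Let $u$ be a deadline. Choose a breakpoint after its creation, with live set $P$, and let $\rho$ end at the following breakpoint. By the claim, all members of $Z_\rho$ are dead at that point. Since $u$ was either already dead or in $P$, it has died. No later edge touches $Z_\rho$, so this finite set contains everything reachable from $P$ by free paths in the entire system.

The two ends of an edge between deadlines are live at a common moment. A free path from $u$ to a deadline created after the chosen breakpoint must therefore pass through $P$. Thus $u$ reaches only members of $Z_\rho$ and deadlines created before that breakpoint. These are finitely many. $\square$

**The timed automaton.** It remains to implement the procedure with ordinary clocks.

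**Theorem 8.** From a balanced GTA $\mathcal A$ one can construct a timed automaton $\mathcal B$ with $\mathcal L(\mathcal B)=\mathcal L(\mathcal A)$. It has $h+2f$ clocks, $|Q|\,(nM+1)^{O(n^2)}$ locations, and constants of absolute value $O(n^3M)$.

*Proof.* The automaton $\mathcal B$ guesses a skeleton and runs the procedure. A location records:

- the state of $\mathcal A$, and which of its clocks are finite;
- the summary, with constants in $[-K,K]$, and the set $R$;
- whether the last step ended with a breakpoint.

A live deadline is named by the clock that holds it, so renamings just permute these data.

Timestamps are needed for the dates of finite history clocks and in occupied upper and lower slots. For each of these at most $h+2f$ occurrences, the location stores a *pointer* to a clock of $\mathcal B$. The invariant is that a pointer representing $\tau_j$ refers to a clock whose value at time $t$ is $t-\tau_j$. During a step, the current timestamp is represented by the constant $0$.

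Every decision that depends on time reduces to comparisons $\tau_k-\tau_j\triangleleft c$ with $c\in\mathbb Z$. Such a comparison is the guard $z_j-z_k\triangleleft c$ on the corresponding clocks. There are three kinds of decision.

- Testing a constraint between timestamps needs $|c|\le M$.
- An insertion compares a constant in $[-2K,2K]$ with one in $[-K,K]$, so it needs $|c|\le3K$.
- Satisfiability of the summary is tested using (D1), with the timestamps merged into $0$. Cycles avoiding $0$ do not depend on time. For cycles through $0$, it suffices to consider each pair $u,v$ of live deadlines, possibly equal, and add the upper bound on $u$, a lightest path from $u$ to $v$ through live deadlines, and the lower bound on $v$. This needs $|c|\le(f+1)K$.

Fix a location, a transition of $\mathcal A$, the choices for its releases, and the outcomes of all comparisons. If no decided guard fails, the procedure does not abort, and the stored constants remain in $[-K,K]$, we give $\mathcal B$ a corresponding transition. It reads the same letter, and its guard is the conjunction of those outcomes. By Lemma 6(c), the restriction on constants removes no actual execution.

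At the end of the step, some pointers may represent the current timestamp. If so, the other pointers use at most $h+2f-1$ clocks. The transition resets an unused clock and directs the former pointers to it. This maintains the invariant.

The initial locations are the possible results of step $0$. All timestamps then equal $0$, so no guard is needed, and all pointers can refer to the same clock. A run is accepting if it has infinitely many visits to $Q_f$ and infinitely many breakpoints. One extra bit turns this into a Büchi condition.

By Lemmas 6 and 7, $\mathcal B$ accepts a non-Zeno word iff some skeleton over its letters visits $Q_f$ infinitely often, is progressive, and has all its systems $S_\rho$ satisfiable. By Lemma 5, this holds iff $\mathcal A$ accepts the word.

Finally, there are $f^2+f$ slots, each with at most $4K+3$ possible contents apart from its pointer. The pointers and the remaining data, other than the state, take $2^{O(n\log(n+1))}$ values. This gives the stated bounds. $\square$

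**Complexity and optimality.** We can search $\mathcal B$ without building it.

**Theorem 9.** Liveness for balanced GTA is PSPACE-complete.

*Proof.* The automaton $\mathcal B$ has polynomially many clocks. Its locations and constants have polynomial-length descriptions, and its transitions can be guessed and computed in polynomial time.

Add one clock to require at least one time unit between successive counted visits to accepting locations. This enforces non-Zenoness [22]. Regions refined by all diagonal constraints up to the largest constant form a time-abstract bisimulation [11], and each has a polynomial-length description. We can therefore guess a reachable accepting cycle of the region graph in polynomial space. Savitch's theorem gives membership in PSPACE.

Hardness holds already for timed automata [4], whose offset graphs are empty. $\square$

**Corollary 10.** Given a balanced GTA $\mathcal A$ and an MITL formula $\varphi$ under the pointwise semantics, one can decide in exponential space whether every word of $\mathcal L(\mathcal A)$ satisfies $\varphi$.

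*Proof.* The translation of [3] gives a safe GTA for $\neg\varphi$. It is a product of one component per operator, each of size polynomial in the values of that operator's constants, so its size is at most exponential in $|\varphi|$. Take its product with $\mathcal A$, using disjoint clocks. No edge is added to the offset graph, so the product is balanced. Apply Theorem 9. $\square$

Two ordinary clocks per future clock are necessary in the worst case. The proof is a perturbation argument of the kind used for clock hierarchies [16].

**Proposition 11.** For all $h,f\ge0$ with $h+f\ge1$, there is a safe GTA with $h$ history clocks and $f$ future clocks whose language is not accepted by any timed automaton with fewer than $h+2f$ clocks.

*Proof.* Put $r=h+2f$. The GTA reads $a^rb^{h+f}c^\omega$. Write $\alpha_i$ for the time of the $i$-th $a$, and $\beta_j$ for the time of the $j$-th $b$.

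The future clock $x_j$ is tested for $x_j\le-2$ at $\alpha_{2j-1}$, for $x_j\ge-2$ at $\alpha_{2j}$, and for $x_j=0$ at $\beta_j$, where it is then released. The $j$-th history clock is reset at $\alpha_{2f+j}$ and tested for the value $2$ at $\beta_{f+j}$. This GTA is safe, and its language is defined by
$$\alpha_{2j-1}+2\le\beta_j\le\alpha_{2j}+2\quad(1\le j\le f),\qquad \beta_{f+j}=\alpha_{2f+j}+2\quad(1\le j\le h).$$

Take the accepted word with $\alpha_i=i/(r+1)$, with each $\beta_j$ for $j\le f$ at the midpoint of its allowed interval, and with the letters $c$ at times $3,4,\dots$. Consider an accepting run on this word of a timed automaton with fewer than $r$ clocks. Just after the last $a$, some $a$, say the $i$-th, is not the last reset point of any clock.

Move $\alpha_i$ within $\bigl(\tfrac{i-1}{r+1},\tfrac{i+1}{r+1}\bigr)$ so that the condition mentioning it fails. If $i\le2f$, move it past the midpoint of its pair. Otherwise, any change will do.

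While the letters $a$ are read, all clock values and differences remain in $(-1,1)$ and keep their signs. At later events, the valuations are unchanged. The same transitions therefore accept a word outside the language. $\square$

## 4 Beyond balanced GTA

We now show that no cycle of non-zero weight can be permitted in general.

A *signature* $\Gamma$ is a finite directed multigraph whose edges have labels $(\triangleleft,c)$ with $c\in\mathbb Z$. A *$\Gamma$-GTA* is a GTA whose offset graph has a label-preserving homomorphism to $\Gamma$. In other words, the vertices of $\Gamma$ are sorts of free clocks, and its edges list the permitted guards between sorts. There may be any number of clocks of each sort.

**Counter machines with errors.** A counter machine has finitely many states, an initial state, accepting states, and $k$ counters. Its transitions are labelled $\mathsf{inc}(j)$, $\mathsf{dec}(j)$ or $\mathsf{zero}(j)$. The *effect* $\delta\in\{-1,0,1\}^k$ of a transition is, respectively, the $j$-th unit vector, its negative, or $0$. There are three kinds of step from $m\in\mathbb N^k$ to $m'\in\mathbb N^k$.

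| Step | Update | Additional condition for $\mathsf{zero}(j)$ |
|---|---|---|
| exact | $m'=m+\delta$ | $m(j)=0$ |
| lossy | $m'\le m+\delta$ | $m'(j)=0$ |
| gainy | $m'\ge m+\delta$ | $m(j)=0$ |

Equivalently, a lossy step is an exact step preceded and followed by arbitrary decreases of the counters. A gainy step allows arbitrary increases instead.

The *recurrence problem* asks for an infinite run from the initial state and zero counters that visits accepting states infinitely often. It is:

- $\Sigma^1_1$-hard for exact steps [7, Lemma 8];
- $\Sigma^0_1$-hard for lossy steps [21], building on [19];
- $\Pi^0_1$-hard for gainy steps [14, Theorem 2.9].

**An increment from a cycle.** Fix a closed walk in $\Gamma$ with labels $(\triangleleft_1,c_1),\dots,(\triangleleft_p,c_p)$ and total constant $w\ne0$. Repeating it if necessary, assume $p\ge2$. Put
$$g=|w|,\qquad C=1+\sum_i|c_i|.$$
A *block* consists of future clocks $y_0,\dots,y_{p-1}$, one for each position of the walk. Set $y_p=y_0$, and let $\gamma_i$ be the guard $y_{i-1}-y_i\triangleleft_i c_i$. The *content* of the block is $D=-v(y_0)$, which will always be finite.

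Passing the content around the walk adds $g$ to it, with an error in one direction only.

**Lemma 12.** For each $a\ge1$, there is a program whose only diagonal guards are the $\gamma_i$, which leaves $y_1,\dots,y_{p-1}$ at $-\infty$, and which changes the content from $D$ to a finite $D'$ as follows.

1. If $w>0$, then always $D'\le D+ag$. If $D\ge C$, every $D'\in[0,D+ag)$ is possible.
2. If $w<0$, then always $D'\ge D+ag$. If $D\ge C$, every real $D'>D+ag$ is possible.

*Proof.* First let $a=1$. Writing $D_i=-v(y_i)$, the guard $\gamma_i$ says $D_i\triangleleft_i D_{i-1}+c_i$.

If $w>0$, then for $i=1,\dots,p$, release $y_i$, check that it is finite, and test $\gamma_i$. Adding the inequalities gives $D'\le D+w$.

If $w<0$, then for $i=p,\dots,1$, release $y_{i-1}$, check that it is finite, and test $\gamma_i$. Adding the inequalities gives $D\le D'+w$, that is, $D'\ge D+g$.

In both cases, finish by releasing $y_1,\dots,y_{p-1}$ and checking that they are $-\infty$.

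To reach a prescribed $D'$, choose the intermediate values so that each of the first $p-1$ tests holds with slack $\varepsilon\in(0,1/p)$. These values differ from $D$ by less than $C$, so they are non-negative when $D\ge C$. The last test holds when $\varepsilon$ is small enough.

For general $a$, repeat the program $a$ times. Use a sufficiently small error in all but the last repetition, so that the intermediate contents remain at least $C$. $\square$

The passage of time supplies decrements, and this gives the dichotomy.

**Theorem 13.** Let $\Gamma$ be a signature. Liveness for $\Gamma$-GTA is:

1. PSPACE-complete if $\Gamma$ is balanced;
2. $\Sigma^0_1$-hard if $\Gamma$ has a positive cycle;
3. $\Pi^0_1$-hard if $\Gamma$ has a negative cycle;
4. $\Sigma^1_1$-complete if $\Gamma$ has both.

In particular, it is decidable iff $\Gamma$ is balanced.

*Proof.* If $\Gamma$ is balanced, its closed walks have total constant $0$, so every $\Gamma$-GTA is balanced. Every timed automaton is a $\Gamma$-GTA. Item 1 therefore follows from Theorem 9 and [4].

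For items 2 and 3, fix a closed walk of the appropriate sign, and put $N=C+3g$. Given a counter machine, we build a GTA with the same states, one history clock $z$, and one block per counter. Initially $z=0$, every content is $N$, and the other future clocks are $-\infty$.

A machine transition with effect $\delta$ becomes a transition that tests $z=2g$, resets $z$, and applies Lemma 12 to each block $j$ with $a=2+\delta(j)$. We add some non-diagonal guards below. The result is a $\Gamma$-GTA. Each transition takes exactly $2g$ time units, so all its infinite runs are non-Zeno.

Let $e_t(j)=(D-N)/g$, where $D$ is the content of block $j$ just after $t$ transitions. Thus $e_0=0$. The added guards will ensure $e_t(j)>-1$, and hence $D>C+2g$. The next delay is then always possible, and it leaves every content above $C$, as Lemma 12 requires. Inequalities between vectors below are componentwise.

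*Positive cycle.* At the end of each transition, test $e_{t+1}>-1$. For $\mathsf{zero}(j)$, also test $e_{t+1}(j)\le0$.

Lemma 12 gives $e_{t+1}\le e_t+\delta$. So every run of the GTA yields a lossy run $m_t=\lceil e_t\rceil$ with the same states.

Conversely, given a lossy run $(m_t)$, put
$$e_t(j)=m_t(j)-1+2^{-t}.$$
Then $e_0=0$, the added guards hold, and $e_{t+1}<e_t+\delta$ in every component. By Lemma 12, the GTA can realize these values. This proves item 2.

*Negative cycle.* At the end of each transition, test $e_{t+1}\ge0$. For $\mathsf{zero}(j)$, test at the start of the transition that the content of block $j$ is less than $N-g$. This says $e_t(j)<1$.

Lemma 12 gives $e_{t+1}\ge e_t+\delta$. So every run of the GTA yields a gainy run $m_t=\lfloor e_t\rfloor$.

Conversely, given a gainy run $(m_t)$, put
$$e_t(j)=m_t(j)+1-2^{-t}.$$
Then $e_0=0$, the added guards hold, and $e_{t+1}>e_t+\delta$ in every component. These values are again realizable. This proves item 3.

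*Both signs.* Repeat the two cycles so that their total constants are $g$ and $-g$ and their lengths are at least $2$. Use the larger of the two values of $C$. Give each counter one block of each kind, and perform both simulations on the same transitions.

A run of this GTA yields a lossy run $(m_t^-)$ and a gainy run $(m_t^+)$ along the same path. Let $s_t$ be the sum of the first $t$ effects. By induction,
$$0\le m_t^-\le s_t\le m_t^+.$$
Thus $s_t$ is non-negative. Before a transition $\mathsf{zero}(j)$ we have $m_t^+(j)=0$, and hence $s_t(j)=0$. So $(s_t)$ is an exact run.

Conversely, an exact run is both lossy and gainy, so the GTA can simulate it. This gives $\Sigma^1_1$-hardness. For membership, an accepting non-Zeno run is a sequence of transitions and extended reals satisfying an arithmetical condition. $\square$

For example, liveness is PSPACE-complete when free clocks may be compared by $x\le y$ and $x<y$. For each fixed integer $c\neq0$, it is undecidable when they may be compared only by $x-y\le c$.

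## 5 Conclusion

We have extended the liveness theorem for safe GTA to balanced GTA and shown that the problem is PSPACE-complete there. The proof translates balanced GTA into timed automata with the worst-case optimal number of clocks. Among the classes defined by signatures, the balanced ones are exactly those with decidable liveness.

Two questions remain. For unbalanced signatures whose non-zero cycles all have the same sign, we have proved hardness but no matching upper bound. On the practical side, our translation has exponentially many locations, and we have not implemented it. It would be useful to combine the marking of Lemma 7 directly with the GTA zone algorithms of [1, 3].
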